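# A Short Proof of the Guarantee for Defection-Aware Federated Learning, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Patel, Shao and Wang (2023) proposed ADA-GD, a federated algorithm for agents who leave once they are satisfied with the shared model. Their main theorem says that no agent leaves and that the algorithm returns a nearly optimal model. We replace its seven-lemma proof with a single lemma about one update. The new proof drops a step-size condition, improves the error from $\epsilon+3\delta$ to $\epsilon+2\delta$, and bounds the number of rounds. One correction is unavoidable. The original argument tacitly keeps the iterates in a compact set, and we show that on an unbounded domain the theorem is false as stated. We prove that this compactness is necessary and sufficient for termination, so our proof covers every instance on which the original conclusion is true.

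## 1 Introduction

In federated learning, a server minimizes the average
$$F(w)=\frac1M\sum_{m\in[M]}F_m(w)$$
of the losses of $M$ agents by repeatedly broadcasting a model and collecting gradients. An agent who only needs a loss of at most $\epsilon$ has no reason to stay after receiving such a model. Han et al. [4] call this exit a *defection* and show that it can ruin the final model. Their algorithm ADA-GD counters it by moving orthogonally to the gradients of the agents who are about to leave. Their guarantee, in terms defined in Section 2, is the following.

> **Original claim** [4, Theorem 1]. Let the problem be minimal heterogeneous and satisfy Assumptions 1–3. Let $F_m(w_0)>\epsilon$ for all $m$, let $0<\delta\le\epsilon<1$, and let $0<\eta\le\min\{\delta/L,\sqrt{\delta/(2H)},1/(MH)\}$. Then no agent defects, and ADA-GD outputs $\hat w$ with $F(\hat w)\le\epsilon+3\delta$.

The proof in [4] uses seven lemmas, an auxiliary trial point for each agent, four descent computations, and a classification of subsequences. This leads to two questions.

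> ***1. Exactly when does the claim hold?***
>
> ***2. Can one argument handle all the updates of ADA-GD?***

**Contributions.** In Section 3 we give a two-agent problem in $\mathbb R^2$ that meets every hypothesis of the claim and violates its conclusion. The claim therefore cannot be proved literally. We also show that no other deterministic first-order algorithm satisfies it.

In Section 4 we state the corrected result, Theorem 1. The absence of defections and the accuracy of any output need no additional hypothesis. Termination holds exactly when the iterates stay in a compact subset of the domain. This is automatic on a compact domain, and on $\mathbb R^d$ when the set of shared minima is bounded or affine. The complete proof (Appendices B.1 and B.2) takes about a page and uses no result of [4].

**Related Work.** The closest work is [4], and we know of no other proof or correction of its theorem. From it we take the algorithm, the division of the proof into three goals, the use of $F$ as a potential, and the convexity argument for agents who are close to leaving. Our inequality (1) is a quantitative form of its Lemma 5. Measuring linear independence by a smallest singular value is standard in constrained optimization; see Section 6.

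## 2 Problem Setup

The losses $F_m$ are differentiable functions on a domain $\mathcal W\subseteq\mathbb R^d$. Norms are Euclidean, and $\Pi_P$ is the orthogonal projection onto a subspace $P$. The hypotheses below are those of [4].

**Assumption 1 (Convexity and smoothness).** For all $m$ and all $w,w'\in\mathcal W$,
$$0\le F_m(w')-F_m(w)-\langle\nabla F_m(w),w'-w\rangle\le\tfrac H2\|w'-w\|^2.$$

**Assumption 2 (Lipschitzness).** Each $F_m$ is $L$-Lipschitz.

**Assumption 3 (Realizability).** Each $F_m$ is non-negative, and the set $\mathcal W^\star$ of their common zeros is non-empty.

**Definition 1 (Minimal heterogeneity).** The problem is *minimal heterogeneous* if, at each $w\in\mathcal W\setminus\mathcal W^\star$, the non-zero members of the list $\nabla F_1(w),\dots,\nabla F_M(w)$ are linearly independent.

We adopt two conventions on which the proof in [4] also relies. First, smoothness and Lipschitzness include their gradient forms: $\nabla F_m$ is continuous and $\|\nabla F_m\|\le L$. Second, the iterates are taken to lie in $\mathcal W$, since ADA-GD has no step that returns them to the domain. Both are automatic for $\mathcal W=\mathbb R^d$.

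**Rational Agents.** Agent $m$ defects on receiving a model $w$ with $F_m(w)\le\epsilon$. A run is thus free of defections exactly when every broadcast model lies in
$$U=\{w\in\mathcal W: F_m(w)>\epsilon\text{ for all }m\in[M]\}.$$

## 3 When Does the Original Claim Fail?

ADA-GD outputs the last model it has broadcast (Algorithm 1 below). The original claim therefore implies that $U$ contains a model of small average loss. Such a model need not exist.

**Observation 1.** *There is a minimal heterogeneous problem on $\mathcal W=\mathbb R^2$, with two agents and satisfying Assumptions 1–3, such that for all $0<\delta\le\epsilon<1$ the set $U$ is non-empty and $F>\epsilon+3\delta$ on $U$. Hence the original claim is false.*

Let $\phi$ be the one-sided Huber function, equal to $0$ for $r\le0$, to $r^2/2$ for $0\le r\le1$, and to $r-\frac12$ for $r\ge1$. Put
$$u(x,y)=y+\log(1+e^x),\qquad F_1(x,y)=\phi(y),\qquad F_2(x,y)=\phi\big(u(x,y)+10\big).$$
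Assumptions 1–3 are checked in Appendix A. The two gradients are multiples of $(0,1)$ and $(\rho(x),1)$, where $\rho(x)=e^x/(1+e^x)>0$, so the problem is minimal heterogeneous. The point $w_0=(0,2)$ lies in $U$. At any point of $U$ we have $y>0$, so $u>0$ and $F_2>9$. Thus $F>4>\epsilon+3\delta$ on $U$, which proves the observation.

The example locates the gap in [4]. The proof of termination (Lemma 3 there) argues that the projected gradient cannot tend to zero unless the unprojected one does, because it is non-zero at each point. That step needs compactness. In our example $\|\nabla F_2\|\ge1$ on $U$, but the component of $\nabla F_2$ orthogonal to $\nabla F_1$ is $(\rho(x),0)$, which tends to zero as $x\to-\infty$. (Lemma 7 of [4] states the progress per step with the unprojected gradient. It is valid with the projected one, which is the form used there afterwards.)

Changing the algorithm does not help, even if its output is never broadcast.

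**Observation 2.** *Consider a deterministic algorithm that is given $w_0,H,L,\epsilon,\delta$ and sees the losses only through their values and gradients at broadcast models. On some problem meeting the hypotheses of the original claim, it causes a defection, never stops, or outputs $\hat w$ with $F(\hat w)>\epsilon+3\delta$.*

The reason is that $F_2$ can be altered outside $U$ without the algorithm noticing. Appendix A gives the proof.

## 4 Preventing Defections through a Single Descent Inequality

Algorithm 1 restates ADA-GD. We write $\operatorname{clip}(z)=\min\{\|z\|,1\}\,z/\|z\|$ for $z\neq0$.

> **Algorithm 1: ADA-GD** [4]. For $t=1,2,\dots$, broadcast $w=w_{t-1}$ and set
> $$D=\{m: F_m(w)-\eta\|\nabla F_m(w)\|\le\epsilon+\delta\},\qquad ND=[M]\setminus D,$$
> $$P=\operatorname{span}\{\nabla F_m(w):m\in D\}^\perp.$$
>
> - *Case 1.* If $D$ and $ND$ are both non-empty, let $g=-\operatorname{clip}\big(\Pi_P\sum_{m\in ND}\nabla F_m(w)\big)$.
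> - *Case 2.* If $D$ is empty, let $g=-\operatorname{clip}(\nabla F(w))$.
> - *Case 3.* If $ND$ is empty, stop and output $\hat w=w$.
>
> In Cases 1 and 2, update $w_t=w+\eta g$.

The analysis uses one quantity, which measures how independent the gradients are:
$$\sigma(w)=\min_{a\in\mathbb R^M,\ \|a\|=1}\Big\|\sum_{m\in[M]}a_m\nabla F_m(w)\Big\|.$$

**Theorem 1.** *Let the problem be minimal heterogeneous and satisfy Assumptions 1–3. Let $\epsilon,\delta>0$, $w_0\in U$, and $0<\eta\le\min\{\delta/L,\,1/(MH)\}$. Then:*

1. *Every update of ADA-GD is well defined, and no agent ever defects.*
2. *If ADA-GD outputs $\hat w$, then $F_m(\hat w)\le\epsilon+2\delta$ for every $m$, and so $F(\hat w)\le\epsilon+2\delta$.*
3. *ADA-GD stops if and only if its iterates lie in a compact subset of $\mathcal W$. Moreover, if $\sigma\ge\sigma_0>0$ at all iterates, it stops after at most*
$$\frac{2MF(w_0)}{\eta\min\{\sigma_0,\sigma_0^2\}}\quad\text{updates.}$$

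The condition in part 3 can often be checked in advance.

**Corollary 1.** *In the setting of Theorem 1, suppose that either*

- *(a) $\mathcal W$ is compact, or*
- *(b) $\mathcal W=\mathbb R^d$ and $\mathcal W^\star=B+V$ for a bounded set $B$ and a linear subspace $V$.*

*Then no agent defects, and ADA-GD outputs $\hat w$ with $F(\hat w)\le\epsilon+2\delta$.*

The proofs are in Appendix B. Three facts make them short.

First, Cases 1 and 2 move in the same direction, namely $-\Pi_P\nabla F(w)$. They differ only in step length, so one descent computation serves for both.

Second, the test defining $D$ already certifies safety. By convexity, $F_m(w)-\eta\|\nabla F_m(w)\|$ is a lower bound on the loss of agent $m$ after *any* step of length at most $\eta$. This removes the trial points, the second-order estimates around them, and the condition $\eta\le\sqrt{\delta/(2H)}$.

Third, projecting onto $P$ changes only the coefficients of the gradients indexed by $D$. The projected sum still has a coefficient equal to $1$, so its norm is at least $\sigma(w)$, whatever $D$ is. This bound gives both well-definedness and termination, with no need to follow how $D$ changes along the run.

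## 5 Discussion

The guarantee for ADA-GD rests on one property: each update stays in $U$ and lowers $F$ by an amount controlled by $\sigma$. On $\mathbb R^d$, it can fail only if the gradients approach linear dependence along an unbounded trajectory.

**Convergence Rate.** Han et al. ask for a non-asymptotic guarantee, and Theorem 1 gives one in terms of $\sigma_0$. Some such parameter is needed, since by Observation 1 and parts 1 and 2 of Theorem 1, ADA-GD runs forever on the example of Section 3. We do not know whether our dependence on $\sigma_0$ is optimal.

**Heterogeneous Agent Goals.** As in [4], agents may have individual targets $\epsilon_m>0$. With $\epsilon_m$ in the definitions of $U$ and $D$, the same proof gives $F_m(\hat w)\le\epsilon_m+2\delta$.

## 6 Other Related Work

Descending orthogonally to the gradients of active constraints goes back to Rosen's gradient projection method [7]. Farajtabar et al. [3] use a similar projection to protect earlier tasks in continual learning. In constrained optimization, Schechtman et al. [8] assume that the constraint Jacobian has full rank on a compact set, and Dai et al. [2] consider a uniform lower bound on its smallest singular value along the iterates. Our use of $\sigma$ is this same device. The realizability assumption was taken by [4] from Blum et al. [1]. The proof of Observation 2 is an indistinguishability argument in the style of Nemirovski and Yudin [5].

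## References

[1] A. Blum, N. Haghtalab, A. D. Procaccia, M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

[2] Y. Dai, X. Qu, D. P. Robinson. A proximal-gradient method for constrained optimization. arXiv:2404.07460, 2024.

[3] M. Farajtabar, N. Azizan, A. Mott, A. Li. Orthogonal gradient descent for continual learning. arXiv:1910.07104, 2019.

[4] M. Han, K. K. Patel, H. Shao, L. Wang. On the effect of defections in federated learning and how to prevent them. arXiv:2311.16459, 2023.

[5] A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[6] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[7] J. B. Rosen. The gradient projection method for nonlinear programming. Part II: Nonlinear constraints. *J. SIAM* 9(4):514–532, 1961.

[8] S. Schechtman, D. Tiapkin, M. Muehlebach, É. Moulines. Orthogonal directions constrained gradient method: from non-linear equality constraints to Stiefel manifold. arXiv:2303.09261, 2023.

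## A Missing Details from Section 3

For $0<\alpha\le1$, define
$$\psi_\alpha(r)=(1-\alpha)\,\phi(r+1)+\alpha\,\phi(r+1+9/\alpha),\qquad F_2^\alpha=\psi_\alpha\circ u.$$
The example in Observation 1 is the problem $\{F_1,F_2^\alpha\}$ with $\alpha=1$.

### A.1 Checking the Assumptions

The derivatives of $\phi$ and $\psi_\alpha$ are non-decreasing, $1$-Lipschitz, and take values in $[0,1]$. The function $u$ is convex. Its gradient $(\rho(x),1)$ has norm at most $\sqrt2$ and is $\frac14$-Lipschitz. Hence $F_1$ and $F_2^\alpha$ are convex and $\sqrt2$-Lipschitz, and their gradients are Lipschitz with constant $\sqrt2\cdot\sqrt2+\frac14$. So Assumptions 1 and 2 hold with $H=9/4$ and $L=\sqrt2$, for every $\alpha$.

Both losses are non-negative and vanish at $(0,-2-9/\alpha)$, which gives Assumption 3. Their gradients are multiples of the independent vectors $(0,1)$ and $(\rho(x),1)$, so the problem is minimal heterogeneous. Both losses exceed $1$ at $w_0=(0,2)$.

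### A.2 Proof of Observation 2

Fix $0<\delta\le\epsilon<1$ and the above $w_0,H,L$. We may assume that for $\alpha=1$ the algorithm stops without a defection and outputs some $\hat w$. Then all its broadcasts lie in the open half-plane $y>0$. There $u>0$, so $F_2^\alpha=u+\frac{19}2$ for every $\alpha$. The run, and hence $\hat w$, is therefore the same for every $\alpha$.

Since $\phi(r)\ge\max\{0,r-\frac12\}$, we have $F_2^\alpha(\hat w)\ge9+\alpha\big(u(\hat w)+\frac12\big)$. This exceeds $8$ for small $\alpha$, and then the average loss at $\hat w$ exceeds $4>\epsilon+3\delta$. ∎

## B Missing Details from Section 4

### B.1 Proof of Theorem 1

The function $\sigma$ is continuous because the gradients are. It is positive at every $w$ where all the losses are positive. Indeed, such a $w$ is not in $\mathcal W^\star$, and no gradient vanishes there, since by convexity $\nabla F_m(w)=0$ would give $F_m(w)=\min F_m=0$. By Definition 1, all $M$ gradients at $w$ are linearly independent.

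**Lemma 1 (One update).** *If $w\in U$ and $ND\ne\emptyset$, then the update $w^+=w+\eta g$ is well defined, $w^+\in U$, and*
$$F(w^+)\le F(w)-\frac{\eta}{2M}\min\{\sigma(w),\sigma(w)^2\}.$$

*No agent defects.* Since $w_0\in U$, Lemma 1 and induction show that every update is well defined and every iterate lies in $U$.

*The output is good.* In Case 3 every agent is in $D$, so
$$F_m(\hat w)\le\epsilon+\delta+\eta\|\nabla F_m(\hat w)\|\le\epsilon+\delta+\eta L\le\epsilon+2\delta.$$

*Termination.* If $\sigma\ge\sigma_0>0$ at all iterates, each update lowers $F$ by at least $\frac\eta{2M}\min\{\sigma_0,\sigma_0^2\}$. Since $F\ge0$, the stated bound on the number of updates follows.

If the iterates lie in a compact set $K\subseteq\mathcal W$, then they lie in the compact set $\{w\in K: F_m(w)\ge\epsilon\text{ for all }m\}$. On this set $\sigma$ is continuous and positive, so such a $\sigma_0$ exists. Conversely, a run that stops has finitely many iterates, and these form a compact set. ∎

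### B.2 Proof of Lemma 1

All gradients and $\sigma$ are evaluated at $w$. In Case 2 we have $P=\mathbb R^d$. Since $\Pi_P$ annihilates the gradients indexed by $D$, in both cases
$$v:=\Pi_P\sum_{m\in ND}\nabla F_m=M\,\Pi_P\nabla F.$$
Projecting onto $P$ subtracts a combination of the gradients indexed by $D$. So $v=\sum_m a_m\nabla F_m$ with $a_m=1$ for all $m\in ND$, and therefore
$$\|v\|\ge\sigma\|a\|\ge\sigma\sqrt{|ND|}>0.\tag{1}$$
Thus the update is well defined, and it has the form
$$g=-s\frac v{\|v\|},\qquad s=\min\Big\{\frac{\|v\|}k,\,1\Big\},$$
where $k=1$ in Case 1 and $k=M$ in Case 2. In both cases $1\le k\le|ND|$.

Since $g\in P$ and $\|g\|\le1$, convexity gives
$$F_m(w^+)\ge F_m(w)+\eta\langle\nabla F_m,g\rangle\ge
\begin{cases}F_m(w)>\epsilon,& m\in D,\\[2pt] F_m(w)-\eta\|\nabla F_m\|>\epsilon+\delta,& m\in ND.\end{cases}$$
Hence $w^+\in U$.

Again because $g\in P$, we have $\langle\nabla F,g\rangle=\langle v,g\rangle/M=-s\|v\|/M$. Smoothness, together with $H\eta\le1/M$ and $s\le\|v\|$, gives
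$$F(w^+)\le F(w)-\frac{\eta s\|v\|}M+\frac{H\eta^2s^2}2\le F(w)-\frac{\eta s\|v\|}{2M}.$$
Finally, $s\|v\|=\min\{\|v\|^2/k,\|v\|\}\ge\min\{\sigma^2,\sigma\}$, by (1) and $k\le|ND|$. ∎

### B.3 Proof of Corollary 1

By Theorem 1, it suffices to place the iterates in a compact subset of $\mathcal W$. In case (a), take $\mathcal W$ itself.

In case (b), fix $w^\star\in\mathcal W^\star$ and $z\in V$. For all $w\in\mathbb R^d$ and $r\in\mathbb R$, convexity gives
$$0=F_m(w^\star+rz)\ge F_m(w)+\langle\nabla F_m(w),\,w^\star+rz-w\rangle.$$
Letting $r\to\pm\infty$ shows that $\nabla F_m(w)\perp z$. Each update is a combination of gradients, so the iterates stay in the affine space $A=w_0+V^\perp$.

The zero set of $F$ in $A$ is $\Pi_Vw_0+\Pi_{V^\perp}B$, which is non-empty and bounded. If a closed proper convex function has one non-empty bounded sublevel set, then all its sublevel sets are bounded [6, Corollary 8.7.1]. Applying this to $F$ restricted to $A$ shows that $\{w\in A:F(w)\le F(w_0)\}$ is compact. By Lemma 1, this set contains every iterate. ∎
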